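\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{task}[theorem]{Task}

\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathop{\mathbb E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bp}{\boldsymbol p}
\newcommand{\bq}{\boldsymbol q}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\by}{\boldsymbol y}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\bb}{\boldsymbol b}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\SW}{\mathrm{SW}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\tail}{tail}
\setlist[enumerate]{label=(\alph*),itemsep=1pt}
\allowdisplaybreaks

\title{The Replica Complexity of Rank Testing:\\ A Cube-Root Threshold and the Sample Trade-off Above It}
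\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rank testing asks whether a $d$-dimensional quantum state has rank at most $r$ or is $\eps$-far from all such states. Ye, Liu, and Deng showed that at distance $\eps=2/(r+1)^3$, the sample cost grows with $d$ if only $r$ replicas can be measured jointly. We determine how far this result can be extended. For every number $k\le r$ of replicas, the critical distance has order $\min\{1,(r-k+1)/k^3\}$. A constant factor below it, $\Omega(\sqrt d)$ samples are necessary once $d\ge 8r$. A constant factor above it, a number of samples independent of $d$ suffices. Their distance is therefore optimal up to a constant when $k=r$, whereas at a small constant distance, $\Theta(r^{1/3})$ replicas are necessary and sufficient to remove the dimension.

For $\eps\le1/140$ and every $k$ exceeding the replica threshold by a sufficiently large constant factor, we also determine the logarithm of the optimal dimension-independent sample complexity, up to constant factors. At a fixed such distance, the complexity is $\exp(\Theta((r^2/k)^{1/4}+\ln r))$ for $k\ge r^{2/3}$. In particular, it is $\exp(\Theta(r^{1/4}))$ with $r+1$ replicas. The lower bounds allow adaptive measurements and two-sided error. They use an indistinguishability principle for unitary orbits of arbitrary spectrum, which answers a question of Ye, Liu, and Deng. The matching upper bound uses an estimator of $\det(I+v\rho)$ with bounded relative variance.
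\end{abstract}

\tableofcontents

\section{Introduction}

Low rank is a basic structural assumption in quantum learning, and it is natural to ask how it can be checked~\cite{MdW}. With unrestricted measurements the ambient dimension plays no role. A joint measurement on $O(r^2/\eps)$ copies decides whether a state has rank at most $r$ or is $\eps$-far from having it~\cite{OW}, and this is optimal up to logarithmic factors~\cite{Wang}. A device that measures one copy at a time behaves very differently. It needs $\Omega(\sqrt d)$ samples in dimension $d$, already for $r=1$~\cite{CCHL}.

Between these extremes lie $k$-replica protocols, which measure at most $k$ copies at a time and keep only classical information between rounds. Ye, Liu, and Deng~\cite{YLD} proved that such protocols cannot efficiently separate two low-rank spectra whose first $k$ power sums agree. Using the extrema of a Chebyshev polynomial, they deduced that $r$ replicas cannot test rank $r$ at distance $2/(r+1)^3$ with a dimension-independent number of samples. This fits the algebra of the problem: rank at most $r$ is the vanishing of the minors of order $r+1$, which become linear on $r+1$ replicas. Their distance tends to zero with $r$, however, and a tester does not have to evaluate minors. This leads to our first question.
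\begin{center}
\textit{At a given distance, how many replicas remove the dimension from the cost of rank testing?}
\end{center}
A cost that is independent of $d$ can still be very large as a function of $r$. Exact moment matching gives no information about this cost, so there is a second question.
\begin{center}
\textit{Once the dimension is gone, how many samples does each further replica save?}
\end{center}

We answer the first question up to constant factors. At small distances the threshold has order $\min\{r,(r/\eps)^{1/3}\}$, which can be far below the degree $r+1$ of the defining equations. We answer the second up to a constant factor in the exponent, for all $k$ beyond a constant multiple of the threshold. At a small constant distance the cost falls through a long stretched-exponential regime, and its logarithm does not change order between $k=r$ and $k=r+1$.

\subsection{Our results}

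For a list $\bp$ of nonnegative numbers sorted in nonincreasing order, let $\tail_r(\bp)\coloneqq\sum_{i>r}p_i$. If $\bp$ is the spectrum of $\rho$, this is the trace distance from $\rho$ to the states of rank at most $r$.

\begin{task}[$(r,\eps)$ rank testing]
Given copies of a $d$-dimensional state whose spectrum $\bp$ satisfies either $\tail_r(\bp)=0$ or $\tail_r(\bp)\ge\eps$, decide which holds with success probability at least $2/3$.
\end{task}

Let $N(r,\eps,k,d)$ be the least number of copies with which an adaptive $k$-replica protocol solves this task, and let
\[
N^*(r,\eps,k)\coloneqq\sup_d N(r,\eps,k,d)
\]
be the optimal dimension-independent sample complexity, which may be infinite.

\paragraph{The critical distance.}
Our first theorem locates the transition for every $r$ and $k$.

\begin{theorem}\label{thm:critical}
Let $r,k\ge1$ be integers and $0<\eps<1$.
\begin{enumerate}
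\item If $k\le r$, $d\ge8r$, and $\eps\le\frac1{140}\min\{1,\frac{r-k+1}{k^3}\}$, then $N(r,\eps,k,d)\ge\sqrt d/5$.
\item If $\eps>8000\,\frac{r-k+1}{k^3}$, then $N^*(r,\eps,k)<\infty$.
\end{enumerate}
\end{theorem}

At $k=r$, part (b) shows that the distance in~\cite[Corollary 7]{YLD} cannot be improved by more than a constant factor. For $\eps\le1/140$, the two parts show that the least $k$ with $N^*(r,\eps,k)<\infty$ has order
\begin{equation}\label{eq:K}
K\coloneqq\min\{r,(r/\eps)^{1/3}\}.
\end{equation}

\paragraph{The trade-off between replicas and samples.}
Define
\begin{equation}\label{eq:Phi}
B(k)\coloneqq\frac{r}{\eps\max\{\sqrt k,\,k/r\}},\qquad
\Psi(k)\coloneqq K\ln\Big(1+\frac{\sqrt{B(k)}}K\Big),\qquad
\Phi(k)\coloneqq\ln\frac r\eps+\Psi(k).
\end{equation}

\begin{theorem}\label{thm:tradeoff}
There are absolute constants $c,C>0$ such that the following hold for all $r\ge1$ and $0<\eps\le1/140$.
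\begin{enumerate}
\item For every $k\ge1$ and $d\ge8r$, we have $N(r,\eps,k,d)\ge\min\{\sqrt d/5,\ e^{c\Phi(k)}\}$.
\item For every $k\ge CK$, we have $N^*(r,\eps,k)\le e^{C\Phi(k)}$.
\end{enumerate}
Consequently $\ln N^*(r,\eps,k)=\Theta(\Phi(k))$ for all $k\ge CK$.
\end{theorem}

Substituting a constant distance into the two theorems gives three regimes.

\begin{corollary}\label{cor:constant}
Fix $0<\eps\le1/140$. For large $r$, with constants depending only on $\eps$,
\[
\ln N^*(r,\eps,k)=
\begin{cases}
\infty,& k\le c_\eps r^{1/3},\\[2pt]
\Theta\big(r^{1/3}\ln(2+r^{2/3}/k)\big),& C_\eps r^{1/3}\le k\le r^{2/3},\\[2pt]
\Theta\big((r^2/k)^{1/4}+\ln r\big),& k\ge r^{2/3}.
\end{cases}
\]
In particular, $N^*(r,\eps,k)$ is polynomial in $r$ if and only if $k=\Omega(r^2/\ln^4r)$.
\end{corollary}

\paragraph{An indistinguishability principle for unitary orbits.}
The principle of~\cite{YLD} concerns mixtures of independent Haar-random pure states. Its application to spectra of rank $\ell$ loses a factor $\ell\sqrt{\ln\ell}$, and its authors ask whether a version holds for $U\rho U^\dagger$ with $U$ Haar-random. It does, for every $\rho$.

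\begin{theorem}\label{thm:principle}
Let $\rho$ be a state on $(\C^d)^{\otimes m}$, and let $V$ be a tensor product of $m$ independent Haar-random unitaries. Run a $k$-replica protocol that uses at most $N$ copies on the input $V\rho V^\dagger$. The transcript distribution when $V$ is drawn once and the transcript distribution when $V$ is redrawn in every round are within total variation distance $mN^2/d$.
\end{theorem}

It follows that two spectra with the same first $k$ power sums need $\sqrt d/5$ samples to separate with $k$ replicas, whatever their ranks (Lemma~\ref{lem:reduction}). The case $m=2$ extends our bounds to entanglement.

\begin{corollary}\label{cor:schmidt}
Theorems~\ref{thm:critical} and~\ref{thm:tradeoff} also hold when the input is a pure state on $\C^d\otimes\C^d$, the list $\bp$ consists of its squared Schmidt coefficients, and measurements may act on both halves of each replica.
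\end{corollary}

\subsection{Overview of techniques}

\paragraph{Reduction to Young diagrams.}
By Theorem~\ref{thm:principle}, a protocol with $o(\sqrt d)$ samples can do little more than observe independent outcomes of weak Schur sampling on $k$ copies. The problem is thus to find how close the outcome distributions of a yes instance and a no instance can be.

\paragraph{The cube root.}
If eigenvalues could have fractional multiplicities, we could match $L$ moments using eigenvalues of size $O(\eps L^2/r)$ and total mass $O(\eps)$. Making the multiplicities integers, while keeping the moments exactly equal, costs $O(L)$ more eigenvalues. Their mass is $O(\eps L^3/r)$, which is affordable up to $L\approx(r/\eps)^{1/3}$. For the converse, a state has at most $1/\tau$ eigenvalues above $\tau$, so a test polynomial can spend a root on each. The factor $r-k+1$ comes from counting the sign changes of the difference of two eigenvalue counting functions.

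\paragraph{Lower bounds beyond exact matching.}
When $k>L$, the unmatched moments are visible in a single round. We add a block of equal eigenvalues to both spectra and show that it hides these moments up to an exponentially small error. The proof treats the difference of the spectra as a complex perturbation of the block. It then removes all other eigenvalues using a submultiplicative norm on symmetric functions.

\paragraph{Upper bounds.}
With few replicas and unbounded dimension, we cannot learn the eigenspaces of the large eigenvalues and project them out. We estimate $\det(I+v\rho)$ instead. Its natural estimator has bounded \emph{relative} variance for $v$ in a complex disc at scale $\sqrt k$, regardless of the large eigenvalues. Taking logarithms gives the power sums of $u\rho(I+u\rho)^{-1}$, where $u$ is the center of the disc. This map magnifies the small eigenvalues by $u$ and keeps the large ones below~$1$.

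\subsection{Future directions}

\paragraph{The window near the threshold.}
When $k<CK$ but Theorem~\ref{thm:critical}(b) applies, we prove finiteness and a lower bound, with no quantitative upper bound. Below the threshold we do not know whether $\sqrt d$ is the right dependence on the dimension.

\paragraph{Finer bounds.}
Theorem~\ref{thm:tradeoff} determines $N^*$ only up to a constant power, so it does not give the exponent in the polynomial regime. We also make no claim about the running time of our testers.

\section{Related works}

\paragraph{Rank and spectrum with unrestricted measurements.}
O'Donnell and Wright~\cite{OW} gave the $O(r^2/\eps)$ rank tester. Nearly quadratic two-sided lower bounds were proved by Fanizza, O'Donnell, and Wadhwa~\cite{FOW} and by Wang~\cite{Wang}. Wang's bound on the total number of copies is $\Omega(r^2/\ln^4r)$ at constant distance, the same scale at which Corollary~\ref{cor:constant} becomes polynomial. These results concern ensembles with random spectra. Closeness of their averaged $k$-copy states does not by itself survive many rounds on the same state, which is why we work with two fixed spectra. Bakshi, Singh, and Tan~\cite{BST} obtained optimal spectrum estimation by matching Chebyshev moments after separating the large eigenspaces. Lowe and Tan~\cite{LT} remove the ambient dimension by a random dimension reduction that acts on all copies together.

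\paragraph{Learning with few replicas.}
Replica hierarchies were established in~\cite{YLD,NTGK}. Later works~\cite{Zeng,Liu} study moments of fixed order. Trade-offs between samples and measurement size are known for state testing~\cite{WC} and tomography~\cite{KLMR,NZ}. Lovitz and Lowe~\cite{LL} study rank tests that measure few copies at a time, in the setting of one-sided error. The closest result to ours is~\cite[Corollary 7]{YLD}. We use its Chebyshev pair for the cases $k\in\{r-1,r\}$ of Theorem~\ref{thm:critical}(a).

\paragraph{Indistinguishability of Haar ensembles.}
Our proof of Theorem~\ref{thm:principle} follows the one-sided likelihood method of~\cite{CCHL,CGY,YLD}. Its comparison of Haar and Gaussian moments is a form of the approximate orthogonality of permutation operators~\cite{Harrow}. Ananth, Gulati, and Lin~\cite{AGL} compare identical and independent Haar unitaries for two parties restricted to local operations and classical communication. For single-copy protocols, an $\Omega(\sqrt d)$ bound for all nontrivial unitarily invariant properties appears in~\cite{ABL}.

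\paragraph{Classical tools.}
Chebyshev polynomials are standard in estimating and testing support size~\cite{WY,FH}. Our fractional hard instance is modeled on \v Spalek's dual polynomial for OR~\cite{Spalek}, and we round it with Markov's moment theorem~\cite{KN}. Spending one root on each large eigenvalue comes from the analysis of conjugate gradients~\cite{AL}, where Spielman and Woo~\cite{SpW} derived a cube root from a trace bound. The Frobenius-norm step in Lemma~\ref{lem:flat} follows the mixedness lower bound of~\cite{OW}. Our determinant estimator is a generating series of shifted Schur functions~\cite{OO}, and we compute its second moment in the manner of quantum U-statistics~\cite{GB}.

\section{Preliminaries}

A \emph{list} is a finite multiset of numbers. A \emph{spectrum} is a nonnegative list with sum $1$, and its rank is the number of nonzero entries. We write $P_j(\bx)\coloneqq\sum_ix_i^j$ for the power sums and $e_j(\bx)$ for the elementary symmetric polynomials. For a nonnegative list, the counting function $n_{\bx}(t)\coloneqq\#\{i:x_i>t\}$ satisfies
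\begin{equation}\label{eq:counting}
P_j(\bx)=j\int_0^\infty n_{\bx}(t)\,t^{j-1}dt,\qquad
\tail_r(\bx)=\int_0^\infty(n_{\bx}(t)-r)_+\,dt.
\end{equation}
Rising and falling factorials are denoted by $d^{\uparrow n}$ and $d^{\downarrow n}$. From now on, all implied constants are absolute.

\subsection{$k$-replica protocols}

In each round a $k$-replica protocol takes between $1$ and $k$ fresh copies, measures them with a POVM, and retains only the outcome. The number of copies and the POVM may depend on earlier outcomes. The sample complexity is the largest total number of copies along any transcript. We write POVMs with discrete outcomes and absorb internal randomness into them.

\subsection{Schur--Weyl distributions}

We use standard facts from~\cite{Mac,GW}. For $\lambda\vdash n$, let $\chi^\lambda$ and $f^\lambda$ be the character and dimension of the corresponding irreducible representation of $S_n$. Let $\Pi_\lambda$ be its isotypic projector on $(\C^d)^{\otimes n}$, and let $C_\lambda(d)\coloneqq\prod_{(i,j)\in\lambda}(d+j-i)$. The Schur polynomials obey the Frobenius and Cauchy formulas
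\begin{equation}\label{eq:frobenius}
s_\lambda(\bx)=\frac1{n!}\sum_{\pi\in S_n}\chi^\lambda(\pi)\prod_{\text{cycles }c\text{ of }\pi}P_{|c|}(\bx),\qquad
\sum_\lambda s_\lambda(\bx)s_\lambda(\by)=\exp\sum_{j\ge1}\frac{P_j(\bx)P_j(\by)}j.
\end{equation}
They vanish when $\lambda$ has more rows than $\bx$ has entries. If a complex $d\times d$ matrix $A$ has eigenvalues $\bx$ and $U$ is Haar-random, then
\begin{equation}\label{eq:twirl}
\tr(\Pi_\lambda A^{\otimes n})=f^\lambda s_\lambda(\bx),\qquad
s_\lambda(1^d)=\frac{f^\lambda C_\lambda(d)}{n!},\qquad
\E(UAU^\dagger)^{\otimes n}=\sum_\lambda\frac{s_\lambda(\bx)}{s_\lambda(1^d)}\Pi_\lambda,
\end{equation}
where the last sum is over diagrams with at most $d$ rows.

Weak Schur sampling is the measurement $\{\Pi_\lambda\}$. On a state with spectrum $\bp$, its outcome has distribution $\SW^n_{\bp}(\lambda)\coloneqq f^\lambda s_\lambda(\bp)$, which does not depend on $d$. Let $D_n(\bp,\bq)$ be the total variation distance between $\SW^n_{\bp}$ and $\SW^n_{\bq}$. By~\eqref{eq:frobenius}, $D_n(\bp,\bq)=0$ if the first $n$ power sums agree.

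\begin{fact}\label{fact:twirl}
Take $n$ copies of a Haar-rotated state with spectrum $\bp$, or with spectrum $\bq$. The two averaged states are at trace distance $D_n(\bp,\bq)$. The same holds for pure states on $\C^d\otimes\C^d$ with squared Schmidt coefficients $\bp$ or $\bq$, rotated by $U_1\otimes U_2$.
\end{fact}

The first statement follows from~\eqref{eq:twirl}. For the second, $\mathrm{Sym}^n(\C^d\otimes\C^d)$ is a sum of inequivalent irreducible representations of $U(d)\times U(d)$ indexed by $\lambda$. The averaged state is maximally mixed on each of them, with weight $\SW^n_{\bp}(\lambda)$.

Discarding copies shows that $D_n$ is nondecreasing in $n$. Taking the expectation of a cyclic shift shows that $|P_j(\bp)-P_j(\bq)|\le2D_n(\bp,\bq)$ for $j\le n$.

\subsection{Polynomials and moments}

\begin{lemma}[Bombieri's inequality~\cite{BBEM}]\label{lem:bombieri}
If $g$ is a vector of independent standard complex Gaussians and $F_1,\dots,F_T$ are homogeneous holomorphic polynomials, then $\E\prod_t|F_t(g)|^2\ge\prod_t\E|F_t(g)|^2$.
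\end{lemma}

This is also the case of a single Haar-random state in the permutation inequality of~\cite{CGY,YLD}. The next two lemmas are classical, and we prove them in Section~\ref{sec:aux}.

\begin{lemma}[Markov]\label{lem:markov}
For every measurable $g_0:[0,\tau)\to[-1,1]$ and integer $L\ge1$, there is a right-continuous step function $g:[0,\tau)\to\{-1,1\}$ with at most $L$ jumps such that $\int_0^\tau(g-g_0)t^j\,dt=0$ for $0\le j<L$.
\end{lemma}

\begin{lemma}[Fej\'er polynomials]\label{lem:fejer}
For $n\ge2$ there is a real polynomial $J_n$ of degree $n-1$, with $J_n(0)=1$, whose coefficients have absolute values summing to at most $6^n$. It satisfies
\[
0\le J_n(t)\le\min\Big\{\frac1{n^2t},\frac1{1+n^2t/10}\Big\}\quad\text{on }[0,1],\qquad
J_n(t)\ge\frac4{\pi^2}\quad\text{on }[0,n^{-2}].
\]
\end{lemma}

\section{Indistinguishability principle for unitary orbits}

\subsection{One rotation versus fresh rotations}

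We transfer Lemma~\ref{lem:bombieri} from Gaussian matrices to Haar unitaries.

\begin{lemma}\label{lem:compare}
Let $G$ be a $d\times d$ matrix of independent standard complex Gaussians, and let $U$ be Haar-random. For every homogeneous holomorphic polynomial $F$ of degree $n\le d$ in the matrix entries,
\[
d^{\downarrow n}\,\E|F(U)|^2\le\E|F(G)|^2\le d^{\uparrow n}\,\E|F(U)|^2.
\]
\end{lemma}

\begin{proof}
The matrix entries of the irreducible polynomial representations indexed by $\lambda\vdash n$ form a basis of these polynomials. Both $G$ and $U$ have laws invariant under left and right multiplication by unitaries. By Schur orthogonality, the basis is orthogonal for both laws. An entry of type $\lambda$ has second moment $\E s_\lambda(G^\dagger G)/s_\lambda(1^d)^2$ for $G$, and $1/s_\lambda(1^d)$ for $U$.

Wick's formula, together with~\eqref{eq:frobenius} and~\eqref{eq:twirl}, gives
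\[
\E(G^\dagger G)^{\otimes n}=\sum_{\pi\in S_n}d^{\#\mathrm{cycles}(\pi)}\pi=\sum_\lambda C_\lambda(d)\Pi_\lambda.
\]
So the ratio of the two second moments is $C_\lambda(d)$. If the boxes of $\lambda$ are read row by row, the $a$-th box $(i,j)$ has $|j-i|\le a-1$. Hence $d^{\downarrow n}\le C_\lambda(d)\le d^{\uparrow n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:principle}]
We may assume $N\le d$. Fix a transcript whose $t$-th outcome has POVM element $M_t$ on $k_t$ copies, and put $n=\sum_tk_t\le N$. Given $V$, that outcome has conditional probability
\[
\phi_t(V)=\big\|M_t^{1/2}V^{\otimes k_t}(\rho^{1/2})^{\otimes k_t}\big\|_F^2.
\]
This is a sum of squared moduli of polynomials that are homogeneous of degree $k_t$ in each of the $m$ unitaries. Let $V_G$ be obtained by replacing the unitaries with independent Gaussian matrices. Apply Lemma~\ref{lem:compare} to one matrix at a time, and Lemma~\ref{lem:bombieri} term by term:
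\[
\E\prod_t\phi_t(V)\ge\frac{\E\prod_t\phi_t(V_G)}{(d^{\uparrow n})^m}
\ge\frac{\prod_t\E\phi_t(V_G)}{(d^{\uparrow n})^m}
\ge\Big(\frac{\prod_td^{\downarrow k_t}}{d^{\uparrow n}}\Big)^m\prod_t\E\phi_t(V).
\]
The prefactor is at least $\prod_{i<n}\big(\frac{d-i}{d+i}\big)^m\ge1-mN^2/d$. Thus every transcript is at least $1-mN^2/d$ times as likely with one rotation as with fresh rotations. This bounds the total variation distance by $mN^2/d$.
\end{proof}

\subsection{Reduction to weak Schur sampling}

Define
\[
\eta^*(r,\eps,k)\coloneqq\inf\{D_k(\bp,\bq):\ \tail_r(\bp)=0,\ \tail_r(\bq)\ge\eps\},
\]
where the spectra may have any finite length.

\begin{lemma}\label{lem:reduction}
The following hold for mixed states, and also in the setting of Corollary~\ref{cor:schmidt}.
\begin{enumerate}
\item Let $\bp,\bq$ have at most $d$ entries. A $k$-replica protocol that separates all states with spectrum $\bp$ from all states with spectrum $\bq$, with success probability $2/3$, uses at least $\min\{\sqrt d/5,\ 1/(6D_k(\bp,\bq))\}$ copies.
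\item If $\eta^*=\eta^*(r,\eps,k)>0$, then $N^*(r,\eps,k)=O(k^4/(\eta^*)^3)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Rotate the input at random, and suppose the protocol uses $N$ copies. With fresh rotations, Fact~\ref{fact:twirl} shows that the two conditional outcome distributions in any round are within $D_k(\bp,\bq)$. There are at most $N$ rounds. Applying Theorem~\ref{thm:principle} with $m\le2$ under each hypothesis gives $1/3\le4N^2/d+ND_k(\bp,\bq)$. If $N<\sqrt d/5$, the first term is less than $1/6$.

(b) By~\eqref{eq:frobenius} and $|\chi^\lambda|\le f^\lambda$, spectra whose first $k$ power sums differ by at most $\zeta$ satisfy $2D_k\le k\cdot k!\,\zeta$. Divide $[0,1]^k$ into $M=\lceil2k\cdot k!/\eta^*\rceil^k$ equal cubes. From each cube select one yes spectrum and one no spectrum with power sums in that cube, whenever they exist. Every legal input is within $\eta^*/4$, in the distance $D_k$, of a selected spectrum of its own kind.

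For each selected yes--no pair $(\bp',\bq')$, fix a set $A$ of diagrams with $\SW^k_{\bp'}(A)-\SW^k_{\bq'}(A)\ge\eta^*$. Perform $O((\eta^*)^{-2}\ln M)$ rounds of weak Schur sampling, on one half of the state in the bipartite case. By Hoeffding's inequality, with probability at least $2/3$ all these sets have empirical frequency less than $\eta^*/4$ from their probability. Accept if there is a $\bp'$ such that, for every $\bq'$, the frequency of $A$ exceeds $\SW^k_{\bp'}(A)-\eta^*/2$. On a yes input, the nearby $\bp'$ passes. On a no input, the nearby $\bq'$ makes every $\bp'$ fail. The number of copies is $O(k(\eta^*)^{-2}\ln M)=O(k^4/(\eta^*)^3)$.
\end{proof}

The remaining proofs refer to protocols only through Fact~\ref{fact:twirl} and Lemma~\ref{lem:reduction}. They therefore prove Corollary~\ref{cor:schmidt} as well.

\section{Lower bounds}

\subsection{Constructing hard instances}

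\begin{lemma}\label{lem:instance}
For all integers $r,L\ge1$ and every real $\mu>0$, there are lists $\bx,\by$ with entries in $(0,L^2]$ such that
\begin{enumerate}
\item $P_j(\bx)=P_j(\by)$ for $1\le j\le L$, and $P_1(\bx)\le20\mu+2L^3$;
\item $\bx$ has at most $20\mu+L+1$ entries, and $\by$ has at most $100\mu+3r+L+8$ entries;
\item $\tail_r(\by)\ge\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Fractional multiplicities.} Let $\alpha=\mu/(20\mu+r+2)\le1/20$ and
\[
W(t)=t\,(t-\alpha)\Big(\frac12-t\Big)\prod_{j=1}^L\Big(1-\frac t{j^2}\Big).
\]
Give each of the $L+3$ roots $v$ the weight $w_v=1/W'(v)$. By Lagrange interpolation, $\sum_vw_vF(v)=0$ whenever $\deg F\le L+1$. We have $\prod_j(1-\alpha/j^2)\ge1-\pi^2/120$ and $\prod_j(1-\frac1{2j^2})\ge\frac12(1-\frac12(\frac{\pi^2}6-1))\ge\frac13$. Also
\[
|W'(j^2)|=(j^2-\alpha)\Big(j^2-\frac12\Big)\frac{(L-j)!\,(L+j)!}{2\,(L!)^2}\ge\frac{j^4}5.
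\]
Hence $2/\alpha\le w_\alpha\le3/\alpha$, $|w_{1/2}|\le14$, and $|w_{j^2}|\le5/j^4$. In particular,
\begin{equation}\label{eq:weights}
\sum_{v>\alpha}|w_v|\le20,\qquad\sum_{v>\alpha}v|w_v|\le20.
\end{equation}

For $t\ge0$ put $H(t)=\mu\sum_{v>t}w_v$. This function vanishes for $t\ge L^2$, and $\int_0^\infty H(t)t^j\,dt=0$ for $0\le j\le L$. It is not identically zero, so it has at least $L+1$ sign changes. It is constant on each of the $L+2$ intervals between consecutive roots, so its signs on these intervals alternate.

\textbf{Integer multiplicities.} Let $H_0$ be $H$ rounded toward zero. Since the signs of $H$ alternate, each jump of $H_0$ has the direction of the corresponding jump of $H$ and is no larger. Apply Lemma~\ref{lem:markov} to $H-H_0$ on $[0,L^2)$, and extend the resulting $g$ by zero. Then $h=H_0+g$ is an integer-valued step function with $\int_0^\infty h(t)t^j\,dt=0$ for $0\le j<L$.

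Let $\bx$ list the locations $t>0$ of the upward jumps of $h$, with multiplicity equal to the jump size. Define $\by$ in the same way from the downward jumps. Then $h=n_{\by}-n_{\bx}$, so the first $L$ power sums agree by~\eqref{eq:counting}.

The jump of $H$ at $\alpha$ is downward. The upward jumps of $g$, including its return to zero, total at most $L+1$. By~\eqref{eq:weights}, $\bx$ has at most $20\mu+L+1$ entries, and $P_1(\bx)\le20\mu+(L+1)L^2\le20\mu+2L^3$. Next, $h(0)\le\mu(3/\alpha+20)+1=80\mu+3r+7$, and $\by$ has $h(0)+n_{\bx}(0)$ entries. This proves (a) and (b).

For $0\le t<\alpha$ we have $n_{\by}(t)\ge h(t)\ge H(t)-2\ge2\mu/\alpha-20\mu-2$. By~\eqref{eq:counting},
\[
\tail_r(\by)\ge2\mu-\alpha(20\mu+r+2)=\mu.\qedhere
\]
\end{proof}

\subsection{Below the critical distance}

\begin{proof}[Proof of Theorem~\ref{thm:critical}(a)]
By Lemma~\ref{lem:reduction}(a), it suffices to find a yes spectrum and a no spectrum with at most $8r$ entries and the same first $k$ power sums. Put $s=r-k+1$.

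If $s\ge3$, use Lemma~\ref{lem:instance} with $L=k$ and $\mu=(s-2)/20\ge s/60$. Then $\bx$ has at most $r$ entries and $\by$ has at most $8r$. After division by their common sum, the tail of $\by$ is at least
\[
\frac\mu{20\mu+2k^3}\ge\frac s{20s+120k^3}\ge\frac1{140}\min\Big\{1,\frac s{k^3}\Big\}.
\]

If $s\le2$, use the pair from~\cite{YLD}. It consists of the numbers $(1-\cos\frac{\pi i}{r+1})/(r+1)$ for even and for odd $i\in\{0,\dots,2r+1\}$, respectively. The first $r$ power sums agree, since the average of a trigonometric polynomial of degree at most $r$ over $r+1$ equally spaced angles is its constant term. The even list contains $0$. Every entry of the odd list is at least $2/(r+1)^3\ge s/(27k^3)$.
\end{proof}

\subsection{A flat block hides high moments}

The next lemma compares two fixed spectra. It places no bound on their largest entries.

\begin{lemma}\label{lem:flat}
Let $\bp,\bq$ be spectra, and suppose that $\bp$ contains $R\ge1$ entries equal to $a>0$. Let $a\le\sigma\le\frac1{30}\sqrt{aR/k}$. If $|P_j(\bp)-P_j(\bq)|\le\eta\sigma^j$ for all $j\ge1$, then $D_k(\bp,\bq)\le\eta$.
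\end{lemma}

\begin{proof}
We may assume $\eta\le1$. Write $\bp=\bx\cup\bb$, where $\bb$ is the block of $R$ entries $a$. Put $\gamma=aR$ and $\delta_j=P_j(\bq)-P_j(\bp)$, so $\delta_1=0$. The hypotheses give
\begin{equation}\label{eq:sigma}
k\sigma^2/\gamma\le1/900,\qquad k\sigma/R\le1/900.
\end{equation}

\textbf{Step 1: a norm.} On symmetric formal series in auxiliary variables $X$, define
\[
\Big\|\sum_\lambda\phi_\lambda s_\lambda(X)\Big\|\coloneqq\sum_\lambda|\phi_\lambda|\frac{k^{|\lambda|}f^\lambda}{|\lambda|!}.
\]
The map $s_\lambda\mapsto k^{|\lambda|}f^\lambda/|\lambda|!$ is the ring homomorphism that sends $P_1$ to $k$ and all other power sums to $0$. Since the Littlewood--Richardson coefficients are nonnegative, the norm is submultiplicative.

For a complex list $\bz$, let
\[
[\bz]\coloneqq\sum_\lambda s_\lambda(\bz)s_\lambda(X)=\exp\sum_jP_j(\bz)P_j(X)/j.
\]
Unions of lists correspond to products, and $\|[\bz]\|=e^{kP_1(\bz)}$ for nonnegative $\bz$. A Poisson variable with integer mean $k$ is at least $k$ with probability at least $1/2$. By monotonicity of $D_n$,
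\begin{equation}\label{eq:normD}
e^{-k}\|[\bq]-[\bp]\|=2\E_{n\sim\mathrm{Poi}(k)}D_n(\bp,\bq)\ge D_k(\bp,\bq).
\end{equation}

\textbf{Step 2: a complex perturbation of the block.} Let $\beta_j=\sum_{i=1}^j\binom ji(-a)^{j-i}\delta_i$. Then $\beta_1=0$ and $|\beta_j|\le\eta(2\sigma)^j$, and binomial inversion gives $\delta_j=\sum_{i=1}^j\binom jia^{j-i}\beta_i$. Choose $\bxi\in\C^R$ so that $\prod_{i=1}^R(1-\xi_it)$ is the truncation of $\exp(-\sum_j\beta_jt^j/j)$ after degree $R$. Then $P_j(\bxi)=\beta_j$ for $j\le R$.

To bound the other power sums, write $F\preceq G$ if each Taylor coefficient of $F$ is at most the corresponding coefficient of $G$ in modulus. Let $A(t)=2\sigma t/(1-2\sigma t)$. Since $\eta\le1$,
\[
\prod_i(1-\xi_it)-1\preceq\exp\Big(\eta\sum_j\frac{(2\sigma t)^j}j\Big)-1\preceq\eta A(t).
\]
Taking logarithms,
\[
\sum_j\frac{P_j(\bxi)t^j}j\preceq-\ln(1-\eta A(t))\preceq-\eta\ln(1-A(t))\preceq-\eta\ln(1-4\sigma t).
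\]
Thus $|P_j(\bxi)|\le\eta(4\sigma)^j$ for every $j$.

Let $\bz=(a+\xi_i)_{i=1}^R$. The difference $P_j(\bz)-P_j(\bb)=\sum_{i=1}^j\binom jia^{j-i}P_i(\bxi)$ equals $\delta_j$ for $j\le R$, and always has modulus at most $\eta(5\sigma)^j$. So $\omega_j\coloneqq\delta_j-P_j(\bz)+P_j(\bb)$ vanishes for $j\le R$ and satisfies $|\omega_j|\le\eta(6\sigma)^j$. With $\Omega=\exp\sum_{j>R}\omega_jP_j(X)/j$, we have
\begin{equation}\label{eq:factor}
[\bp]=[\bx][\bb],\qquad[\bq]=[\bx][\bz]\,\Omega.
\end{equation}

\textbf{Step 3: the remainder.} The power sum $P_j(X)$ is the alternating sum of the Schur functions of the hooks of size $j$, whose dimensions add up to $2^{j-1}$. Hence $\|P_j(X)\|\le(2ek/j)^j$. By~\eqref{eq:sigma},
\begin{equation}\label{eq:Omega}
\|\Omega-1\|\le\exp\Big(\eta\sum_{j\ge2}(12e/900)^j\Big)-1\le\eta/4.
\end{equation}

\textbf{Step 4: the perturbed block.} Let $\Xi=\mathrm{diag}(\bxi)$ and $Y_l=\E(U\Xi U^\dagger)^{\otimes l}$, with $U$ Haar-random on $\C^R$. By~\eqref{eq:twirl}, the quantity $E_n\coloneqq\sum_{\lambda\vdash n}f^\lambda|s_\lambda(\bz)-s_\lambda(\bb)|$ is the trace norm of
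\[
\E(aI+U\Xi U^\dagger)^{\otimes n}-a^nI=\sum_{\varnothing\ne S\subseteq\{1,\dots,n\}}a^{n-|S|}\,(Y_{|S|})_S\otimes I_{S^c}.
\]
Since $\tr\Xi=0$, every single-factor partial trace of $Y_l$ vanishes. The summands are therefore orthogonal in the Frobenius inner product. Comparing the trace and Frobenius norms in dimension $R^n$ gives
\[
E_n^2\le\sum_{l=1}^n\binom nl\gamma^{2(n-l)}R^l\|Y_l\|_F^2.
\]
By~\eqref{eq:twirl}, $\|Y_l\|_F^2=l!\sum_\nu|s_\nu(\bxi)|^2/C_\nu(R)$, summed over $\nu\vdash l$ with at most $R$ rows. A column of height $i\le R$ contributes at least $R^{\downarrow i}\ge(R/e)^i$ to $C_\nu(R)$, so $C_\nu(R)\ge(R/e)^l$. Hence
\[
E_n\le\gamma^n\Big(\sum_{l\ge1}n^{\downarrow l}(e/\gamma^2)^l\sum_{\nu\vdash l}|s_\nu(\bxi)|^2\Big)^{1/2}.
\]
Now $\|[\bz]-[\bb]\|=\sum_nk^nE_n/n!$. Apply Jensen's inequality to $n\sim\mathrm{Poi}(k\gamma)$, for which $\E n^{\downarrow l}=(k\gamma)^l$, and then the Cauchy formula:
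\begin{align}
e^{-2k\gamma}\|[\bz]-[\bb]\|^2
&\le\sum_{l\ge1}\Big(\frac{ek}\gamma\Big)^l\sum_{\nu\vdash l}|s_\nu(\bxi)|^2
=\exp\Big(\sum_{j\ge2}\Big(\frac{ek}\gamma\Big)^j\frac{|P_j(\bxi)|^2}j\Big)-1\nonumber\\
&\le\exp\Big(\eta^2\sum_{j\ge2}(16e/900)^j\Big)-1\le\eta^2/16.\label{eq:block}
\end{align}

Combining~\eqref{eq:factor}, \eqref{eq:Omega}, and~\eqref{eq:block},
\[
\|[\bq]-[\bp]\|\le e^{k(1-\gamma)}\Big(\|[\bz]-[\bb]\|\,\|\Omega\|+e^{k\gamma}\|\Omega-1\|\Big)\le e^k\eta.
\]
The lemma follows from~\eqref{eq:normD}.
\end{proof}

\subsection{The trade-off lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}(a)]
Write $B,\Psi,\Phi$ for their values at $k$, and $N=N(r,\eps,k,d)$.

We begin with a polynomial bound. Let $\bp$ be uniform on $r$ points, and let $\bq=(1-\eps)\bp\cup\eps\bp$. Then $\tail_r(\bq)=\eps$, and Fact~\ref{fact:twirl} forces $D_N(\bp,\bq)\ge1/3$. We have $D_N\le N\eps$ by the triangle inequality. We also have $D_N\le N^2/r$: if the $N$ copies occupy distinct eigenvectors, the averaged states coincide, and this fails with probability at most $N^2/r$ for either spectrum. Thus $N^3\ge r/(9\eps)$, and so $N\ge(r/\eps)^{1/6}$.

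This proves the claim unless $\Psi>C_2\ln(r/\eps)$, where $C_2$ is any large absolute constant. Assume that inequality. Put $C_1=360000$ and
\[
L=\Big\lfloor\min\big\{K/10,\ \sqrt{B/(eC_1)}\big\}\Big\rfloor.
\]
Since $\Psi\le\sqrt B$ and $\Psi\le K\ln(1+\sqrt{r/\eps})$, a large enough $C_2$ ensures $L\ge1$. In particular $r\ge10$.

Apply Lemma~\ref{lem:instance} with $\mu=r/100$, and multiply both lists by $100\eps/r$. Now $\bx$ has at most $r/2$ entries, $\by$ has at most $5r$ entries, and $\tail_r(\by)\ge\eps$. All entries are at most $\tau=100\eps L^2/r$. The common sum is at most $20\eps+200\eps L^3/r\le1/2$. Set
\[
R=\lfloor r/2\rfloor-1\ge r/4,\qquad
\sigma=\min\Big\{\frac1{30\sqrt{2k}},\frac R{900k}\Big\},\qquad
a=\min\Big\{\sigma,\frac1{2R}\Big\}.
\]
Append to both lists $R$ entries $a$, and one further entry that brings the sum to $1$. This gives a spectrum $\bp$ of rank at most $r$, and a spectrum $\bq$ with at most $6r$ entries and $\tail_r(\bq)\ge\eps$.

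For either value of $a$ we have $a\le\sigma\le\frac1{30}\sqrt{aR/k}$. Also $\tau/\sigma\le C_1L^2/B\le1/e$. The power sums agree for $j\le L$ and differ by at most $5r\tau^j$ for $j>L$. By Lemma~\ref{lem:flat},
\[
D_k(\bp,\bq)\le5r\,(C_1L^2/B)^L.
\]
If $\sqrt B\le C_1K$, then $L=\Omega(\sqrt B)=\Omega(\Psi)$. Otherwise $K/20\le L\le K/10$ and $B/(C_1L^2)\ge1+\sqrt B/K$. In both cases $(C_1L^2/B)^L\le e^{-\Omega(\Psi)}$, with an implied constant that does not depend on $C_2$. For large $C_2$, this gives $1/(6D_k(\bp,\bq))\ge e^{c\Phi}$. Lemma~\ref{lem:reduction}(a) completes the proof.
\end{proof}

\section{Upper bounds}

\subsection{Above the critical distance}

\begin{proof}[Proof of Theorem~\ref{thm:critical}(b)]
Put $s=r-k+1$. By Lemma~\ref{lem:reduction}(b), it suffices to show that $\eta^*(r,\eps,k)=0$ implies $\eps\le8000s/k^3$.

\textbf{A limiting pair.} Take sorted yes--no pairs with $D_k\to0$, and pass to a subsequence that converges entry by entry. The limits are a spectrum $\bp$ of rank at most $r$ and a possibly infinite nonincreasing sequence $\bq$. The missing mass $\gamma\coloneqq1-\sum_iq_i$ is nonnegative, and $\gamma+\tail_r(\bq)\ge\eps$. The $i$-th entry of a spectrum is at most $1/i$, so dominated convergence gives $P_j(\bp)=P_j(\bq)$ for $2\le j\le k$. By~\eqref{eq:counting}, the function $h=n_{\bq}-n_{\bp}$ on $(0,\infty)$ satisfies
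\begin{equation}\label{eq:orth}
\gamma Q(0)+\int_0^\infty h(t)Q(t)\,dt=0\qquad\text{whenever }\deg Q\le k-1.
\end{equation}
The function $h$ is integer-valued, is not identically zero, and vanishes for $t\ge1$. Its upward jumps occur at entries of $\bp$, so they total at most $r$. In particular, it has finitely many sign changes.

\textbf{Counting sign changes.} Choose $0\le z_1<\dots<z_l$, with $l$ minimal, such that $h(t)\prod_i(z_i-t)\ge0$ for all $t>0$. If $l\le k-1$, this product would violate~\eqref{eq:orth}. So $l\ge k$.

Put $z_{l+1}=\infty$. By minimality, each interval $(z_i,z_{i+1})$ with $1\le i\le l$ contains a point $t_i$ where $h$ is nonzero, with sign $(-1)^i$. Put $t_{l+1}=1$. The upward jumps of $h$ total at least
\[
\sum_{i\le l,\ i\text{ odd}}\big(h(t_{i+1})-h(t_i)\big)=\sum_{i=1}^l|h(t_i)|.
\]
Hence $k\le l\le r$. Moreover, any given negative value of $h$ can be taken as one of the $h(t_i)$. Therefore
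\begin{equation}\label{eq:hlower}
h\ge-(r-l+1)\ge-s.
\end{equation}
Since $s\ge1$, the desired bound is trivial for $k<16$. Assume $k\ge16$.

\textbf{A test polynomial.} Let $\tau=16/k$, $n=\lfloor k/4\rfloor\ge\max\{4,k/5\}$, and $\delta=\tau/n^2\le400/k^3$. For each $z_i>\tau$, the function $h$ jumps in $(t_i,t_{i+1}]$, at an entry of $\bp$ or $\bq$ larger than $\tau$. There are at most $2/\tau=k/8$ such entries.

The function $h(t)\prod_{z_i>\tau}(1-t/z_i)$ does not change sign on $(\tau,\infty)$. Including a factor $1-t/\tau$ if necessary, we obtain a polynomial $Z$ with $Z(0)=1$, all roots in $[\tau,\infty)$, and $hZ\ge0$ on $(\tau,\infty)$. Its degree is at most $k/8+1\le n$. Thus $0\le Z\le1$ on $[0,\tau]$, and $Z\ge1-1/n\ge3/4$ on $[0,\delta]$.

Let $Q(t)=J_n(t/\tau)^2Z(t)$, which has degree at most $3n-2\le k-1$. By Lemma~\ref{lem:fejer},
\[
Q\ge\tfrac1{10}\text{ on }[0,\delta],\qquad
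0\le Q(t)\le\min\{1,\delta^2/t^2\}\text{ on }[0,\tau],\qquad
hQ\ge0\text{ on }(\tau,\infty).
\]
Let $t_0=q_{r+1}$ and $\kappa=\min\{1,\delta/t_0\}$, with $\kappa=1$ if $t_0=0$. The function $g=(n_{\bq}-r)_+$ is nonincreasing and vanishes beyond $t_0$. On $(0,t_0)$ we have $h\ge g$ and $hQ\ge0$. Hence
\[
\gamma Q(0)+\int_0^{t_0}hQ\ \ge\ \gamma+\frac1{10}\int_0^{\min\{\delta,t_0\}}g\ \ge\ \frac\kappa{10}\Big(\gamma+\int_0^{t_0}g\Big)\ \ge\ \frac{\kappa\eps}{10}.
\]
By~\eqref{eq:hlower},
\[
\int_{t_0}^\infty hQ\ge-s\int_{t_0}^\infty\min\{1,\delta^2/t^2\}\,dt\ge-2s\kappa\delta.
\]
Now~\eqref{eq:orth} gives $\eps\le20s\delta\le8000s/k^3$.
\end{proof}

\subsection{Estimating a determinant}

For quantitative bounds it is convenient to randomize the number of copies. Draw $n\sim\mathrm{Poi}(\theta)$, and then $\lambda\sim\SW^n_{\bp}$. The total variation distance between the resulting laws for $\bp$ and $\bq$ is
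\begin{equation}\label{eq:depoisson}
\overline D_\theta(\bp,\bq)\coloneqq\E_{n\sim\mathrm{Poi}(\theta)}D_n(\bp,\bq)\le D_k(\bp,\bq)+(e\theta/k)^k,
\end{equation}
where we used $\Pr[n\ge k]\le\theta^k/k!$. Write $\Delta_{\bp}(v)\coloneqq\prod_i(1+vp_i)$. The following lemma is proved in Section~\ref{sec:aux}.

\begin{lemma}\label{lem:det}
For $\theta>0$ and $v\in\C$, there is a function $\widehat\Delta_v(\lambda)$, not depending on $\bp$, with $\E\widehat\Delta_v=\Delta_{\bp}(v)$ in this experiment. If $\Delta_{\bp}(v)\ne0$ and
\[
\nu\coloneqq\frac{|v|^2}\theta\sum_i\frac{p_i}{|1+vp_i|^2}<1,
\]
then $\E|\widehat\Delta_v|^2\le|\Delta_{\bp}(v)|^2/(1-\nu)$.
\end{lemma}

Given $u>0$, write $\tilde t\coloneqq ut/(1+ut)$, and apply this notation to lists entry by entry. Let $M_{\bp}(u)\coloneqq P_1(\tilde\bp)$. It is continuous in $u$, is at most $u$, and is at most the rank of $\bp$.

\begin{lemma}\label{lem:transfer}
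Suppose $\eta\coloneqq\overline D_\theta(\bp,\bq)\le1/100$ and $uM_{\bp}(u),\,uM_{\bq}(u)\le\theta/18$. Then
\begin{enumerate}
\item $|P_j(\tilde\bp)-P_j(\tilde\bq)|\le10\cdot4^j\sqrt\eta$ for every $j\ge1$;
\item if $\bp$ has rank at most $r$, then $e_{r+1}(\tilde\bq)\le20\cdot3^r\sqrt\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $v=u(1+w)$ with $|w|\le1/2$. Since $1+vt=(1+ut)(1+w\tilde t)$, we have $|1+vt|\ge(1+ut)/2$ for $t\ge0$. So $\nu\le9uM_{\bp}(u)/\theta\le1/2$ in Lemma~\ref{lem:det}, and likewise for $\bq$. By Cauchy--Schwarz,
\[
|\Delta_{\bp}(v)-\Delta_{\bq}(v)|
\le\sqrt{2\eta}\,\Big(\E\nolimits_{\bp}|\widehat\Delta_v|^2+\E\nolimits_{\bq}|\widehat\Delta_v|^2\Big)^{1/2}
\le2\sqrt\eta\,\big(|\Delta_{\bp}(v)|+|\Delta_{\bq}(v)|\big).
\]
It follows that the ratio
\[
G(w)\coloneqq\frac{\Delta_{\bq}(u(1+w))}{\Delta_{\bp}(u(1+w))}=G(0)\,\frac{\prod_i(1+w\tilde q_i)}{\prod_i(1+w\tilde p_i)}
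\]
satisfies $|G(w)-1|\le5\sqrt\eta\le1/2$, and hence $|\ln G(w)|\le10\sqrt\eta$, on $|w|\le1/2$. The coefficient of $w^j$ in $\ln G$ is $(-1)^{j-1}(P_j(\tilde\bq)-P_j(\tilde\bp))/j$. Cauchy's estimate and $j2^j\le4^j$ give (a).

For (b), the polynomial $\prod_i(1+w\tilde p_i)$ has degree at most $r$. So $G(0)e_{r+1}(\tilde\bq)$ is the coefficient of $w^{r+1}$ in $(G(w)-1)\prod_i(1+w\tilde p_i)$. This coefficient is at most $2^{r+1}\cdot5\sqrt\eta\,(3/2)^r$, and $G(0)\ge1/2$.
\end{proof}

\subsection{The trade-off upper bound}

We use the definitions~\eqref{eq:Phi} for all positive real arguments.

\begin{lemma}\label{lem:separation}
There is an absolute constant $C_3$ such that, for all $\theta>0$ and all spectra with $\tail_r(\bp)=0$ and $\tail_r(\bq)\ge\eps$,
\[
\ln\frac1{\overline D_\theta(\bp,\bq)}\le2\ln\frac1\eps+C_3\big(1+\Psi(\theta)\big).
\]
\end{lemma}

\begin{proof}
Let $\eta=\overline D_\theta(\bp,\bq)$. We may assume $\sqrt\eta<1/40$.

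\textbf{The scale.} Let $u=\max\{\sqrt{\theta/18},\ \theta/(36r)\}$. We claim that Lemma~\ref{lem:transfer} applies. If $u=\sqrt{\theta/18}$, this follows from $M_{\bp}(u),M_{\bq}(u)\le u$. If $u=\theta/(36r)$, it suffices to show $M_{\bq}(u)\le2r$. Otherwise $M_{\bq}(u')=2r$ for some $u'<u$. Lemma~\ref{lem:transfer}(a) then applies at $u'$ and gives $r\le M_{\bq}(u')-M_{\bp}(u')\le40\sqrt\eta<1$, a contradiction.

Put $\delta=\eps/(2r)$ and $\beta=u\delta$, so that $1/\beta\le72B(\theta)$.

\textbf{A polynomial that counts eigenvalues.} Fix $\tau\in(0,\infty]$, with $\tilde\tau=1$ if $\tau=\infty$. Fix an integer $n\ge2$ with $n^2\ge10\tilde\tau/\beta$. Let $l$ be the number of entries of $\bq$ above $\tau$, and define
\[
Q(y)=(1-y)\,J_n(y/\tilde\tau)^2\prod_{i:\,q_i>\tau}(1-y/\tilde q_i)^2.
\]
Then $Q(0)=1$ and $Q\ge0$ on $[0,1]$, so $\sum_i(1-Q(\tilde p_i))\le r$. If $q_i>\tau$, then $Q(\tilde q_i)=0$. If $q_i\le\tau$, then Lemma~\ref{lem:fejer} gives
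\[
Q(\tilde q_i)\le\frac{(1-\tilde q_i)\beta}{\beta+\tilde q_i}=\frac\beta{\beta(1+uq_i)+uq_i}\le\frac\delta{\delta+q_i}.
\]
Let $t_0=q_{r+1}\le1/2$. Treating the indices $i\le r$ and $i>r$ separately,
\[
\sum_i\big(1-Q(\tilde q_i)\big)\ge\sum_i\frac{q_i}{q_i+\delta}\ge\frac{rt_0+\eps}{t_0+\delta}=r+\frac{\eps/2}{t_0+\delta}\ge r+\frac\eps2.
\]
Write $Q(y)=\sum_jQ_jy^j$. The quantity $\sum_j4^j|Q_j|$ is submultiplicative in $Q$, so it is at most $5(24/\tilde\tau)^{2n}(5/\tilde\tau)^{2l}$. Comparing the two sums with Lemma~\ref{lem:transfer}(a), we obtain
\begin{equation}\label{eq:certificate}
\eps\le100\sqrt\eta\,(24/\tilde\tau)^{2n+2l}.
\end{equation}

\textbf{Choosing $\tau$.} Let $x=1/(K\sqrt\beta)$. If $x\le1$, take $\tau=\infty$ and $n=\lceil\sqrt{10/\beta}\rceil+1$, so $l=0$. Then~\eqref{eq:certificate} gives $\ln(1/\eta)\le2\ln(1/\eps)+O(1+Kx)$.

If $x>1$, take $\tau=K^2\delta$ and $n=\lceil4K\rceil$. Here $u\tau=x^{-2}$, so $x^{-2}/2\le\tilde\tau\le x^{-2}$, and $n$ is admissible. If $l\le2K$, then~\eqref{eq:certificate} gives $\ln(1/\eta)\le2\ln(1/\eps)+O(K\ln(1+x))$. When $K=(r/\eps)^{1/3}$ we always have $l\le1/\tau=2K$. The remaining possibility is $K=r$ and $l>2r$. In that case $\tilde\tau^{r+1}\le e_{r+1}(\tilde\bq)\le20\cdot3^r\sqrt\eta$ by Lemma~\ref{lem:transfer}(b), which gives the same bound.

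In all cases $\ln(1/\eta)\le2\ln(1/\eps)+O(1+K\ln(1+x))$. Since $x\le\sqrt{72B(\theta)}/K$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}(b)]
Let $C_4=\max\{50,\,8C_3+2\}$, and suppose $k\ge C_4K$. Put $y=\sqrt{B(k)}/K$ and $\theta=k/(e^2(1+y))$. Then $B(\theta)\le e^2(1+y)B(k)$. Since $1+ey\sqrt{1+y}\le(1+y)^4$, we get $\Psi(\theta)\le4\Psi(k)$. By Lemma~\ref{lem:separation}, every yes--no pair has $\overline D_\theta\ge e^{-\Lambda}$, where
\[
\Lambda=2\ln(1/\eps)+C_3+4C_3K\ln(1+y).
\]

The error term in~\eqref{eq:depoisson} equals $e^{-\Lambda'}$, where $\Lambda'=k(1+\ln(1+y))$. We check that it is smaller. From $B(k)\ge1/(\eps k)$ and $K\le k$ we get $1/\eps\le k^3y^2$. As $k\ge50$,
\[
2\ln(1/\eps)\le6\ln k+4\ln(1+y)\le\Lambda'/2.
\]
As $k\ge C_4K$ and $K\ge1$, also $1+C_3+4C_3K\ln(1+y)\le\Lambda'/2$. Hence $\Lambda'\ge\Lambda+1$, and~\eqref{eq:depoisson} gives $\eta^*(r,\eps,k)\ge e^{-\Lambda}/2$.

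Lemma~\ref{lem:reduction}(b) now gives $\ln N^*(r,\eps,k)=O(\ln k+\Phi(k))$. This is $O(\Phi(k))$ for $k\le k_0\coloneqq\lceil C_4r^2/\eps\rceil$. For $k>k_0$, use the $k_0$-replica protocol. Since $B(k_0)\le1$, we have $\Phi(k_0)=O(\ln(r/\eps))=O(\Phi(k))$.
\end{proof}

\section{Proofs of auxiliary lemmas}\label{sec:aux}

\subsection{Proof of Lemma~\ref{lem:markov}}

Consider the vectors $(\int_0^\tau g(t)t^j\,dt)_{j=0}^L$ over all measurable $g$ with $|g|\le1$. They form a convex subset of $\mathbb R^{L+1}$, which is compact by weak-$*$ compactness. Start from the vector of $g_0$, and increase its last coordinate as far as possible within this set. We reach a boundary point, represented by some $g$ whose first $L$ coordinates are unchanged.

A supporting hyperplane at this point is a nonzero polynomial $Q$ of degree at most $L$ such that $g$ maximizes $\int gQ$ subject to $|g|\le1$. Hence $g=\operatorname{sgn}Q$ almost everywhere, and we take its right-continuous version.\qed

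\subsection{Proof of Lemma~\ref{lem:fejer}}

Let $J_n(t)=(1-T_n(1-2t))/(2n^2t)$, where $T_n$ is the Chebyshev polynomial of the first kind. For $t=\sin^2\phi$ with $0\le\phi\le\pi/2$,
\[
J_n(t)=\frac{\sin^2n\phi}{n^2\sin^2\phi}.
\]
This gives $J_n(0)=1$ and $0\le J_n(t)\le1/(n^2t)$. If $t\le n^{-2}$, then $n\phi\le\pi/2$, so $\sin n\phi\ge\frac2\pi n\sin\phi$ and $J_n(t)\ge4/\pi^2$.

For the remaining upper bound, use the identity
\[
\frac{n^2}{\sin^2n\phi}=\sum_{j=0}^{n-1}\frac1{\sin^2(\phi+j\pi/n)}.
\]
At least two of the $n$ angles lie within $\pi/n$ of a multiple of $\pi$, and one of them has $j\ne0$. Keeping that term and the term $j=0$ gives $1/J_n(t)\ge1+n^2t/\pi^2$.

Finally, the roots of $J_n$ are the positive numbers $\sin^2(j\pi/n)$ for $1\le j<n$, so its coefficients alternate in sign. Their absolute values sum to $J_n(-1)=(T_n(3)-1)/(2n^2)\le6^n$.\qed

\subsection{Proof of Lemma~\ref{lem:det}}

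Let $\rho$ have spectrum $\bp$. For a set $S$ of copies, let $A_S=\sum_\pi\operatorname{sgn}(\pi)\,\pi$, summed over the permutations of $S$. On $n$ copies, the operator
\[
\widehat\Delta_v\coloneqq\sum_{S\subseteq\{1,\dots,n\}}(v/\theta)^{|S|}A_S
\]
comes from a central element of the group algebra of $S_n$. It therefore acts on the range of $\Pi_\lambda$ as a scalar $\widehat\Delta_v(\lambda)$ that does not depend on the dimension. Since $A_S=0$ when $|S|$ exceeds the dimension, all sums below over set sizes are finite.

The expected number of sets of size $l$ is $\theta^l/l!$, and $\tr(A_S\rho^{\otimes n})=l!\,e_l(\bp)$ for $|S|=l$. Hence $\E\widehat\Delta_v=\sum_lv^le_l(\bp)=\Delta_{\bp}(v)$.

For the second moment, let $|J\rangle$ be the normalized antisymmetric product of the eigenvectors of $\rho$ indexed by a set $J$. On $l+i$ copies, the full signed sum $A_{l+i}$ equals $(l+i)!\sum_{|J|=l+i}|J\rangle\langle J|$. Tracing the last $i$ copies against $\rho$ gives
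\[
\tr_{\text{last }i}\big[A_{l+i}(I\otimes\rho^{\otimes i})\big]=l!\,i!\sum_{|J|=l}e_i\big((p_j)_{j\notin J}\big)\,|J\rangle\langle J|.
\]
Multiplying by $v^i/i!$ and summing over $i$ gives the operator
\[
Y_l\coloneqq l!\sum_{|J|=l}\ \prod_{j\notin J}(1+vp_j)\,|J\rangle\langle J|.
\]

Expand $\tr(\rho^{\otimes n}\widehat\Delta_v^\dagger\widehat\Delta_v)$ over pairs $(S,S')$. The expected number of pairs with $|S\cap S'|=l$, $|S\setminus S'|=i$, and $|S'\setminus S|=i'$ is $\theta^{l+i+i'}/(l!\,i!\,i'!)$. Tracing out the copies outside the intersection, we obtain
\[
\E|\widehat\Delta_v|^2=\sum_{l\ge0}\frac{|v|^{2l}}{\theta^l\,l!}\tr\big(\rho^{\otimes l}Y_l^\dagger Y_l\big)
=|\Delta_{\bp}(v)|^2\sum_{l\ge0}l!\,e_l(\nu_1,\nu_2,\dots),
\]
where $\nu_j\coloneqq|v|^2p_j/(\theta|1+vp_j|^2)$. Since $l!\,e_l(\nu_1,\nu_2,\dots)\le(\sum_j\nu_j)^l=\nu^l$, the last sum is at most $1/(1-\nu)$.\qed

\begin{thebibliography}{99}
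\small

\bibitem{ABL} O.~Akresh, J.~Beckey, and F.~Leditzky. Tight universal bounds on quantum data hiding with multipartite Werner states. arXiv:2609.40332, 2026.

\bibitem{AGL} P.~Ananth, A.~Gulati, and Y.-T.~Lin. On the limitations of pseudorandom unitaries. arXiv:2509.24484, 2025.

\bibitem{AL} O.~Axelsson and G.~Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. \emph{Numerische Mathematik} 48, 1986.

\bibitem{BST} A.~Bakshi, A.~V.~Singh, and X.~Tan. Optimal spectrum estimation. arXiv:2609.30171, 2026.

\bibitem{BBEM} B.~Beauzamy, E.~Bombieri, P.~Enflo, and H.~L.~Montgomery. Products of polynomials in many variables. \emph{Journal of Number Theory} 36, 1990.

\bibitem{CCHL} S.~Chen, J.~Cotler, H.-Y.~Huang, and J.~Li. Exponential separations between learning with and without quantum memory. \emph{FOCS}, 2021.

\bibitem{CGY} S.~Chen, W.~Gong, and Q.~Ye. Optimal tradeoffs for estimating Pauli observables. \emph{FOCS}, 2024.

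\bibitem{FOW} M.~Fanizza, R.~O'Donnell, and C.~Wadhwa. Spectrum estimation is almost as hard as tomography. arXiv:2607.29680, 2026.

\bibitem{FH} R.~Ferreira Pinto Jr.\ and N.~Harms. Testing support size more efficiently than learning histograms. \emph{STOC}, 2025.

\bibitem{GW} R.~Goodman and N.~R.~Wallach. \emph{Symmetry, Representations, and Invariants}. Springer, 2009.

\bibitem{GB} M.~Gu\c{t}\u{a} and C.~Butucea. Quantum U-statistics. \emph{Journal of Mathematical Physics} 51, 2010.

\bibitem{Harrow} A.~W.~Harrow. Approximate orthogonality of permutation operators, with application to quantum information. arXiv:2309.00715, 2023.

\bibitem{KLMR} U.~Keskin, J.~Luo, M.~Majid, and M.~Radzihovsky. Tight lower bounds for state tomography with limited entanglement. arXiv:2609.05718, 2026.

\bibitem{KN} M.~G.~Krein and A.~A.~Nudelman. \emph{The Markov Moment Problem and Extremal Problems}. American Mathematical Society, 1977.

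\bibitem{Liu} Z.~Liu. Optimal single-copy estimation of quantum state moments: the power of adaptivity. arXiv:2609.37781, 2026.

\bibitem{LL} B.~Lovitz and A.~Lowe. Nearly tight bounds for testing tree tensor network states. arXiv:2410.21417, 2024.

\bibitem{LT} A.~Lowe and X.~Tan. Random dimension reduction and learning symmetric properties of quantum states. arXiv:2606.23592, 2026.

\bibitem{Mac} I.~G.~Macdonald. \emph{Symmetric Functions and Hall Polynomials}. Second edition, Oxford University Press, 1995.

\bibitem{MdW} A.~Montanaro and R.~de Wolf. A survey of quantum property testing. \emph{Theory of Computing Graduate Surveys} 7, 2016.

\bibitem{NZ} A.~Nayak and X.~Zhou. Optimal low-rank quantum state tomography with bounded-sample joint measurements. arXiv:2609.10514, 2026.

\bibitem{NTGK} J.~N\"oller, V.~T.~Tran, M.~Gachechiladze, and R.~Kueng. An infinite hierarchy of multi-copy quantum learning tasks. arXiv:2510.08070, 2025.

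\bibitem{OW} R.~O'Donnell and J.~Wright. Quantum spectrum testing. \emph{STOC}, 2015.

\bibitem{OO} A.~Okounkov and G.~Olshanski. Shifted Schur functions. \emph{St.\ Petersburg Mathematical Journal} 9, 1998.

\bibitem{Spalek} R.~\v{S}palek. A dual polynomial for OR. arXiv:0803.4516, 2008.

\bibitem{SpW} D.~A.~Spielman and J.~Woo. A note on preconditioning by low-stretch spanning trees. arXiv:0903.2816, 2009.

\bibitem{WC} C.~Wadhwa and S.~Chen. Optimal quantum state testing even with limited entanglement. arXiv:2604.07460, 2026.

\bibitem{Wang} Q.~Wang. A unified complexity framework for quantum property testing. arXiv:2608.02600, 2026.

\bibitem{WY} Y.~Wu and P.~Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Annals of Statistics} 47, 2019.

\bibitem{YLD} Q.~Ye, Z.~Liu, and D.-L.~Deng. Exponential advantage from one more replica in estimating nonlinear properties of quantum states. arXiv:2509.24000, 2025.

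\bibitem{Zeng} S.~Zeng. The exact replica threshold for nonlinear moments of quantum states. arXiv:2604.22627, 2026.

\end{thebibliography}

\end{document}
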